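\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\GHZ}{GHZ}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\ketbra}[2]{\left|#1\middle\rangle\!\middle\langle#2\right|}
\newcommand{\braket}[2]{\left\langle#1\middle|#2\right\rangle}
\newcommand{\F}[1]{\mathcal{F}_{#1}}
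\newcommand{\Fp}[1]{\mathcal{F}^{\textnormal{pure}}_{#1}}
\newcommand{\rate}[2]{R_{\textnormal{LOCCq}}(#1\to #2)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\title{Differentiability of additive entanglement measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rates of asymptotic entanglement transformations with sublinear quantum communication are determined by the fully additive measures that these transformations cannot increase. We ask whether such measures must be differentiable. In finite dimensions and for any number of parties, we show that they are continuously differentiable on pure states and on mixed states with a fixed support, but in general not on states of rank two. On pure states the gradient obeys the Leibniz rule for tensor products. Among normalized, fully additive measures that are monotone on average, this property is equivalent to asymptotic continuity. Our method also implements many copies of a bipartite evolution $e^{-itH}$ with $(2+o(1))|t|\norm{H}\log d$ ebits per copy, as the smaller local dimension $d$ grows. The factor $2$ is optimal in the worst case, and the result extends small incremental entangling to all of these measures.
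\end{abstract}

\section{Introduction}

The entropy of entanglement of a bipartite pure state has a gradient, obtained by applying the entanglement Hamiltonian $-\log\rho_1$ to the state vector, and the entanglement Hamiltonians of independent systems add up. This first-order structure underlies the equivalence of additivity and strong superadditivity for the entanglement of formation \cite{shor,pomeransky}. It also controls the speed at which an interaction can create entanglement \cite{bravyi,vanacoleyen}.

For mixed or multipartite states, the role of the entropy is shared by a whole family of measures. Let $\rate{\rho}{\sigma}$ be the optimal rate of converting $\rho$ into $\sigma$ with vanishing error, using local operations and classical communication (LOCC) and sublinear quantum communication \cite{bprst}. Vrana \cite{vrana} proved that
\begin{equation}\label{eq:duality}
\rate{\rho}{\sigma}=\inf_{\substack{E\in\F{k}\\E(\sigma)\neq0}}\frac{E(\rho)}{E(\sigma)},
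\end{equation}
where $\F{k}$ consists of the normalized, fully additive functions of $k$-partite states that are monotone under asymptotic LOCC transformations. For pure states there is an analogous set $\Fp{k}$. Few elements of these sets are known explicitly. Nor can they be computed by reversible conversion to a finite list of standard states, since no such list exists even for three qubits \cite{mregs1,mregs2}.

The axioms nevertheless enforce some regularity. Every element of $\Fp{k}$ is asymptotically continuous, with an estimate whose dimension-dependent term is of order $\delta^{2/(k+1)}\log\dim\cH$ at distance $\delta$ \cite{vrana}. Asymptotic continuity has since been obtained for a class of regularized subadditive measures \cite{bugar}, and it is known that the dependence on the dimension cannot be removed \cite{coladangelo}. Differentiability, to our knowledge, has only been verified for explicit measures or imposed as a hypothesis, as in \cite{oreshkov}.

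We ask whether the axioms also enforce the existence of a derivative. Monotonicity and asymptotic continuity alone do not: for three parties, the minimum of two marginal entropies has both properties on pure states, and it has corners. Our main result is that full additivity changes the answer. To state it, extend a function of pure states to all vectors by $E(z\varphi)=|z|^2E(\varphi)$, and define its gradient $\Omega$ by
\begin{equation}\label{eq:gradient}
\frac{d}{dt}E(\varphi+t\psi)\Big|_{t=0}=2\re\braket{\Omega(\varphi)}{\psi}.
\end{equation}

\begin{theorem}\label{thm:main}
For $k\ge2$ parties with finite-dimensional Hilbert spaces, the following hold.
\begin{enumerate}
\item Every $E\in\F{k}$ is continuously differentiable on the set of states with any given support, in particular on the states of full rank. There is an element of $\F{2}$ that fails to be differentiable along a smooth curve of states of rank two.
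\item Let $E$ be a function of pure states that is normalized, fully additive and monotone on average. Then $E\in\Fp{k}$ if and only if $E$ is continuously differentiable and
\begin{equation}\label{eq:leibniz}
\Omega(\varphi\otimes\psi)=\Omega(\varphi)\otimes\psi+\varphi\otimes\Omega(\psi)
\end{equation}
for all unit vectors $\varphi,\psi$.
\end{enumerate}
\end{theorem}

Both parts come with explicit second-order estimates whose leading terms are sharp. Through \eqref{eq:duality} they yield statements about achievable rates. For example, the hashing bound on distillable entanglement is not tight at full-rank states where its two directions are positive and cross (Corollary~\ref{cor:hashing}). Purifications of the two marginals of a distributed state can be converted at unit rate into a purification of the joint state, if one party holds all the purifying systems (Corollary~\ref{cor:subadditive}). We also obtain a continuity estimate on pure states that is linear in $\delta$, which answers a question in \cite[Section 5]{vrana}.

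A unitary evolution may rotate the support, so a derivative need not exist along it. There we prove a Lipschitz bound instead, by bounding the number of Greenberger--Horne--Zeilinger (GHZ) states needed to carry out the evolution.

\begin{theorem}\label{thm:sie}
Let $H$ be a Hermitian operator on $\cH=\cH_1\otimes\cdots\otimes\cH_k$, and suppose that $d=\dim\cH/\max_j\dim\cH_j\ge2$. In the limit of many parallel uses, $e^{-itH}$ can be implemented by LOCC with vanishing error at any rate exceeding
\begin{equation}\label{eq:sie}
|t|\norm{H}\left(2\log d+2\log\log d+17\right)
\end{equation}
GHZ states per use. Consequently, \eqref{eq:sie} bounds $|E(e^{-itH}\rho e^{itH})-E(\rho)|$ for every $E\in\F{k}$ and every state $\rho$, with local ancillas of any finite size. The same holds for $E\in\Fp{k}$ and pure $\rho$. The coefficient of $\log d$ cannot be lowered, already for $k=2$.
\end{theorem}

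For the entropy of entanglement of pure states, a bound $C|t|\norm{H}\log d$ is the small incremental entangling theorem. It was conjectured by Kitaev (see \cite{bravyi}) and proved with $C=18$ in \cite{vanacoleyen} and with $C=8$ in \cite{audenaert}. These proofs use trace inequalities for the logarithm and limit the entanglement that $H$ can \emph{create}. The point of Theorem~\ref{thm:sie} is that it limits what $H$ \emph{costs}, so that it applies to measures for which no formula is available. A cost linear in $t$ was found for product Hamiltonians by Cirac, D\"ur, Kraus and Lewenstein \cite{cdkl}, and we use their doubling argument. Applied term by term to a general $H$, their protocol gives a bound that is polynomial in the dimension.

Section~\ref{sec:mixed} treats mixed states. Its starting point is that a nonlocal gate is cheap if it is controlled by a qubit that is rarely on. Section~\ref{sec:evolution} derives Theorem~\ref{thm:sie} from the same observation. Section~\ref{sec:pure} is independent of these two. It shows that on pure states the measures satisfy an approximate parallelogram law, and deduces the second part of Theorem~\ref{thm:main}.

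\section{Notations}\label{sec:notations}

We write $\log$ for the binary logarithm, $S$ for the von Neumann entropy and $h$ for the binary entropy, which satisfies $h(p)\le p\log(e/p)$. The norm of an operator is the operator norm. Errors are measured in the purified distance, which for unit vectors is $\sqrt{1-|\braket{\varphi}{\psi}|^2}$.

All spaces $\cH=\cH_1\otimes\cdots\otimes\cH_k$ are finite dimensional, and $d$ always denotes $\dim\cH/\max_j\dim\cH_j$. Tensor products and direct sums are formed party by party. We identify states that are related by local isometries, and all functions of states respect this identification. Thus for $\varphi,\psi\in\cH$ we have $\varphi\oplus\psi=\varphi\otimes\ket{0\ldots0}+\psi\otimes\ket{1\ldots1}$. We put $\GHZ_\pm=(\ket{0\ldots0}\pm\ket{1\ldots1})/\sqrt2$ and $\GHZ=\GHZ_+$. One GHZ state suffices to teleport a qubit between any two parties.

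\begin{definition}[\cite{vrana}]
A real function $E$ of $k$-partite states belongs to $\F{k}$ if it is
\begin{enumerate}
\item normalized: $E(\GHZ)=1$;
\item fully additive: $E(\rho\otimes\sigma)=E(\rho)+E(\sigma)$;
\item asymptotically monotone: $E(\rho)\ge E(\sigma)$ whenever LOCC can convert $\rho^{\otimes n}$ into $\sigma^{\otimes n}$ with an error tending to $0$.
\end{enumerate}
The functions of pure states with these properties form the set $\Fp{k}$.
\end{definition}

We extend $E$ to positive operators by $E(t\rho)=tE(\rho)$, and write $E(\varphi)$ for $E(\ketbra{\varphi}{\varphi})$. \emph{Monotonicity on average} then says that $E(\rho)\ge\sum_xE(\rho_x)$, where the $\rho_x$ are the unnormalized outputs of an LOCC instrument. Convexity becomes $E(A+B)\le E(A)+E(B)$. We take the following facts from \cite[Sections 3 and 4]{vrana}.

\begin{theorem}[\cite{vrana}]\label{thm:vrana}\leavevmode
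\begin{enumerate}
\item The elements of $\F{k}$ and $\Fp{k}$ are nonnegative and monotone on average, and those of $\F{k}$ are convex.
\item Equation \eqref{eq:duality} holds, and for pure states it holds with $\Fp{k}$ in place of $\F{k}$. The entanglement cost is $E_C(\rho)=\max_{E\in\F{2}}E(\rho)$. The distillable entanglement, whenever it is positive, is $E_D(\rho)=\min_{E\in\F{2}}E(\rho)$.
\item Let $E$ be a function of pure states that is normalized, fully additive and monotone on average. Then $E\in\Fp{k}$ if and only if $E$ is asymptotically continuous (that is, $E/(1+\log\dim\cH)$ has a modulus of continuity independent of $\cH$), if and only if the chain rule
\begin{equation}\label{eq:chain}
E(\sqrt p\,\varphi\oplus\sqrt{1-p}\,\psi)=pE(\varphi)+(1-p)E(\psi)+h(p)
\end{equation}
holds for all unit vectors $\varphi,\psi$ and all $p\in[0,1]$.
\end{enumerate}
\end{theorem}

Protocols will be turned into inequalities as follows. If LOCC converts $\rho^{\otimes n}\otimes\GHZ^{\otimes\lceil rn\rceil}$ into $\bigotimes_i\sigma_i^{\otimes\lfloor q_in\rfloor}$ with vanishing error, then
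\begin{equation}\label{eq:protocol}
\sum_iq_iE(\sigma_i)\le E(\rho)+r
\end{equation}
for $E\in\F{k}$, and for $E\in\Fp{k}$ if the states are pure. To see this, approximate $r$ from above and the $q_i$ from below by rationals, and apply asymptotic monotonicity to blocks of copies. In particular, $E(\rho)\le\log d$ for states on $\cH$, since a party of largest dimension can prepare $\rho^{\otimes n}$ and teleport the other shares.

\section{Mixed states with a fixed support}\label{sec:mixed}

In this section and the next, party $1$ is a party of largest dimension. For a unitary $V$ on $\cH$ let $C_V=\ketbra00\otimes I+\ketbra11\otimes V$, with the control qubit held by party $1$. Our basic tool combines the standard distribution of a control qubit \cite{eisert} with a restriction to typical control strings. A similar restriction is used to simulate fractional queries in \cite{cleve}.

\begin{lemma}\label{lem:rare}
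Let $0\le p\le\frac12$ and $r>h(p)+2p\log d$. There are LOCC protocols using $\lceil rn\rceil$ GHZ states that implement $C_V^{\otimes n}$ with vanishing error, uniformly over the inputs on which measuring the controls would give independent bits equal to $1$ with probability $p$. The inputs may be entangled with a reference system.
\end{lemma}
\begin{proof}
Fix a small $\delta>0$, and let $T$ be the set of strings $x\in\{0,1\}^n$ whose weight $|x|$ differs from $pn$ by at most $\delta n$. Party $1$ tests whether the control string lies in $T$. The probability of success is the same for all admissible inputs and tends to $1$, so the disturbance vanishes uniformly. It remains to implement $C_V^{\otimes n}$ exactly on the span of $T$.

Party $1$ encodes $x\in T$ in $\lceil\log|T|\rceil$ qubits and copies each of them coherently to the other parties, using one GHZ state per qubit. For this it applies a controlled NOT to its share of the GHZ state and measures that share, and the others flip their shares if the outcome is $1$. Controlled on its copy of $x$, every party applies the same permutation to its $n$ subsystems, moving those with $x_i=1$ to the front.

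The first $\lfloor(p+\delta)n\rfloor$ subsystems of each party are now teleported to party $1$, which applies $V$ to the first $|x|$ copies of $\cH$ and teleports the subsystems back. The permutations are undone. Finally, the other parties measure their copies of $x$ in the basis $\ket\pm$, and party $1$ corrects the resulting signs. The number of GHZ states used is $\log|T|+2(p+\delta)n\log d+O(k)$, which is below $rn$ for small $\delta$ and large $n$.
\end{proof}

A control qubit with amplitude $\eta$ on $\ket1$ is on with probability $\eta^2$, but it produces interference of order $\eta$. Hence a first-order change of the state can be obtained at second-order cost, up to a logarithm, provided that its sign is allowed to be random.

\begin{proposition}\label{prop:weak}
Let $E\in\F{k}$, let $\rho$ be a state on $\cH$, and let $Y$ be an operator on $\cH$ with $\norm Y=\eta\in(0,1]$. Then
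\begin{equation}
\frac12\sum_\pm E\big((I\pm Y)\rho(I\pm Y)^*\big)\le E(\rho)+\eta^2\left(3\log d+\log\frac{2e}{\eta^2}\right).
\end{equation}
\end{proposition}
\begin{proof}
Give party $1$ an ancilla qubit in the state $\ket0$. This does not change $d$. Choose a unitary $V$ on the enlarged space such that $\langle0|V|0\rangle=Y/\eta$. Party $1$ also prepares a control qubit in the state $(\ket0+\eta\ket1)/\sqrt{1+\eta^2}$. By Lemma~\ref{lem:rare} and \eqref{eq:protocol}, applying $C_V$ increases $E$ by at most $h(p)+2p\log d$, where $p=\eta^2/(1+\eta^2)$.

Next, party $1$ measures the control in the basis $\ket\pm$ and the ancilla in the computational basis. The outcome $(\pm,0)$ corresponds to the operator $(I\pm Y)/\sqrt{2(1+\eta^2)}$ acting on $\rho$. We use monotonicity on average and drop the other outcomes, which contribute nonnegative terms:
\begin{equation}
\frac12\sum_\pm E\big((I\pm Y)\rho(I\pm Y)^*\big)\le(1+\eta^2)\big(E(\rho)+h(p)+2p\log d\big).
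\end{equation}
The claim follows from $E(\rho)\le\log d$ and $(1+\eta^2)h(p)\le\eta^2\log(2e/\eta^2)$.
\end{proof}

Convexity supplies a bound in the opposite direction, and the two together exclude corners. Inverses are taken on the support.

\begin{theorem}\label{thm:mixed}
Let $E\in\F{k}$ and let $\rho$ be a state on $\cH$. There is a unique Hermitian operator $W_\rho$ on $\supp\rho$ such that $E(\sigma)\ge\Tr W_\rho\sigma$ for all states $\sigma$ on $\supp\rho$, with equality at $\sigma=\rho$. If $X$ is a traceless Hermitian operator on $\supp\rho$ and $\epsilon=\norm{X\rho^{-1}}\in(0,\frac12]$, then
\begin{equation}\label{eq:mixed}
\begin{split}
0\le E(\rho+X)-E(\rho)-\Tr W_\rho X&\le E(\rho+X)+E(\rho-X)-2E(\rho)\\
&\le\epsilon^2\left(3\log d+\log\frac5\epsilon\right).
\end{split}
\end{equation}
In particular, $E$ is continuously differentiable on the states with the same support as $\rho$.
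\end{theorem}
\begin{proof}
The Hermitian operator $Z=\rho^{-1/2}X\rho^{-1/2}$ is similar to $X\rho^{-1}$, so $\norm Z\le\epsilon$. Therefore $\sigma_\pm=\rho\pm X\ge\rho/2$ are states. For $Y=\frac12X\rho^{-1}$ we have
\begin{equation}
(I\pm Y)\rho(I\pm Y)^*=\sigma_\pm+N,\qquad 0\le N=\tfrac14\rho^{1/2}Z^2\rho^{1/2}\le\theta\sigma_\pm,
\end{equation}
where $\theta=\epsilon^2/2$. By convexity,
\begin{equation}
E(\sigma_\pm)\le(1+\theta)E(\sigma_\pm)\le E(\sigma_\pm+N)+E(\theta\sigma_\pm-N)\le E(\sigma_\pm+N)+\theta\log d.
\end{equation}
We add these two inequalities and apply Proposition~\ref{prop:weak} with $\eta=\epsilon/2$:
\begin{equation}
E(\sigma_+)+E(\sigma_-)-2E(\rho)\le\epsilon^2\log d+\frac{\epsilon^2}{2}\left(3\log d+\log\frac{8e}{\epsilon^2}\right).
\end{equation}
Since $8e<25$, this gives the last inequality in \eqref{eq:mixed}.

The state $\rho$ lies in the relative interior of the set of states on $\supp\rho$. The convex function $E$ therefore has a supporting affine function at $\rho$, which we may write as $\sigma\mapsto\Tr W_\rho\sigma$. Evaluating it at $\sigma_+$ and at $\sigma_-$ gives the first two inequalities in \eqref{eq:mixed}. It follows that $E$ is differentiable at $\rho$ with derivative $X\mapsto\Tr W_\rho X$. Together with $\Tr W_\rho\rho=E(\rho)$, this determines $W_\rho$. Finally, a differentiable convex function on an open convex set is continuously differentiable \cite[Corollary 25.5.1]{rockafellar}.
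\end{proof}

\begin{remark}
The term $\epsilon^2\log(1/\epsilon)$ in the last inequality of \eqref{eq:mixed} is sharp, including its coefficient. Take $k=2$, $\rho=\frac12(\ketbra{00}{00}+\ketbra{11}{11})$ and $X=\frac\epsilon2(\ketbra{00}{11}+\ketbra{11}{00})$. The state $\rho$ is separable. The states $\rho\pm X$ are local unitary equivalent mixtures of two Bell states, with entanglement cost $h(\frac12+\frac12\sqrt{1-\epsilon^2})$ \cite{vdc}. For an $E\in\F{2}$ attaining this cost, the second difference is $(1+o(1))\epsilon^2\log(1/\epsilon)$.
\end{remark}

The next example shows that fixing the rank is not a substitute for fixing the support, and completes the proof of the first part of Theorem~\ref{thm:main}. It uses the squashed entanglement $E_{\mathrm{sq}}\in\F{2}$, which is at most the entanglement of formation \cite{squashed}.

\begin{proposition}\label{prop:corner}
$E_{\mathrm{sq}}$ is not differentiable on the manifold of rank-two states on $\mathbb C^4\otimes\mathbb C^4$.
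\end{proposition}
\begin{proof}
Let $F$ be the Hadamard matrix, and let $\rho_t$ be the marginal on the first two factors of
\begin{equation}
\frac1{\sqrt2}\sum_{i=0}^1\big(\cos t\,\ket{i0}\ket{i0}\ket i+\sin t\,\ket{i1}\ket{i1}F\ket i\big).
\end{equation}
The third factor is a maximally mixed qubit, so $\rho_t$ has rank two. Measuring this qubit in the basis $\ket i$ decomposes $\rho_t$ into pure states with entanglement $h(\cos^2t)+\sin^2t$. The basis $F\ket i$ gives $h(\cos^2t)+\cos^2t$ instead. Hence $E_{\mathrm{sq}}(\rho_t)\le\frac32-\frac12|\cos2t|$.

The state $\rho_{\pi/4}$ is the flower state for two Fourier-conjugate bases in dimension $m=2$. Christandl and Winter \cite{flower} showed that such a state has squashed entanglement $1+\frac12\log m$. Our upper bound is therefore attained at $t=\pi/4$. A derivative at this point would have to be at least $1$ and at most $-1$.
\end{proof}

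Since \eqref{eq:mixed} is uniform in $E$, it passes to maxima and minima over $\F{k}$. For example, $E_C((\rho+X)\otimes(\rho-X))=2E_C(\rho)+o(\epsilon)$, so every corner of $E_C$ within a fixed support produces a violation of its full additivity. Differentiability can also show that a known protocol is not optimal.

\begin{corollary}\label{cor:hashing}
Let $\rho$ be a bipartite state of full rank whose marginals satisfy $S(\rho_1)=S(\rho_2)>S(\rho)$ and are not both maximally mixed. Then $E_D(\rho)>S(\rho_1)-S(\rho)$.
\end{corollary}
\begin{proof}
The hashing inequality \cite{devetak} states that $E_D(\sigma)\ge S(\sigma_j)-S(\sigma)$ for $j=1,2$ and all $\sigma$. In particular $E_D(\rho)>0$, so $E_D(\rho)=E(\rho)$ for some $E\in\F{2}$. Suppose that $E(\rho)=S(\rho_1)-S(\rho)$. Since $E\ge E_D$, both functions $E(\sigma)-S(\sigma_j)+S(\sigma)$ have a minimum at $\rho$, where they are differentiable. The derivative of $S(\sigma_1)-S(\sigma_2)$ therefore vanishes at $\rho$. This means that $\log\rho_1\otimes I-I\otimes\log\rho_2$ is a multiple of the identity, so both marginals are maximally mixed.
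\end{proof}

For Bell diagonal states, whose marginals are maximally mixed, improvements over hashing were constructed in \cite{vollbrecht}.

\section{Unitary evolutions}\label{sec:evolution}

\begin{definition}
The \emph{cost} $\Gamma(U)$ of a unitary $U$ on $\cH$ is the infimum of the numbers $r$ for which LOCC protocols using $\lceil rn\rceil$ GHZ states implement $U^{\otimes n}$ with vanishing error, uniformly over all inputs and reference systems.
\end{definition}

Composing protocols shows that $\Gamma(UV)\le\Gamma(U)+\Gamma(V)$. We first bound the cost of rotations generated by a Hermitian unitary. Inequality \eqref{eq:doubling} below is the doubling argument of \cite{cdkl} combined with Lemma~\ref{lem:rare}. Inequality \eqref{eq:dressing} is responsible for the optimal constant. Its proof keeps the control qubits entangled with the system over many steps, in the spirit of qubitization \cite{low} and of catalysts in query algorithms \cite{belovs}.

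\begin{lemma}\label{lem:rotation}
Let $U$ be a Hermitian unitary on $\cH$, and put $c=2\log d$ and $\gamma(s)=\Gamma(e^{-isU})$. For $0<s\le\frac12$ and every integer $m\ge1$,
\begin{align}
\gamma(s)&\le s^2\left(c+\log\frac{e}{s^2}\right)+\frac12\gamma(2s),\label{eq:doubling}\\
\gamma(ms)&\le(m+2)\,s\left(c+\log\frac es\right).\label{eq:dressing}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:doubling}, attach a control qubit $\cos s\ket0+\sin s\ket1$ to each of the $n$ copies, apply $C_{-iU}$, and measure the control in the basis $\ket\pm$. By Lemma~\ref{lem:rare}, the cost per copy is $h(\sin^2s)+c\sin^2s\le s^2(c+\log(e/s^2))$. The two outcomes correspond to the operators $e^{\mp isU}/\sqrt2$, so the signs are independent and uniform for every input. For any $\delta>0$, with probability tending to $1$, at most $(\frac12+\delta)n$ copies receive $e^{isU}$. We apply $e^{-2isU}$ to these, adding locally prepared dummy systems to make the number of uses fixed.

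For \eqref{eq:dressing}, choose $p\in(0,\frac12)$ with $\tan s=p/(1-p)$. Then $p\le s$, because $ds/dp=1/(p^2+(1-p)^2)\ge1$. Let $V=e^{i\pi U/4}$ and consider the isometry
\begin{equation}
J=\sqrt{1-p}\,\ket0\otimes I+\sqrt p\,\ket1\otimes V.
\end{equation}
On the eigenspace $U=\pm1$, it attaches the qubit $a_\pm=\sqrt{1-p}\ket0+\sqrt p\,e^{\pm i\pi/4}\ket1$. On the same eigenspace, $C_{V^{-2}}$ changes $a_\pm$ to $a_\mp$. The inner product $\braket{a_-}{a_+}=1-p+ip$ has argument $s$, so the assignment
\begin{equation}
Ra_-=e^{-is}a_+,\qquad Ra_+=e^{is}a_-
\end{equation}
preserves inner products. It defines a unitary $R$ on the control qubit, which is a local operation, and
\begin{equation}
(R\otimes I)\,C_{V^{-2}}\,J=J\,e^{-isU}.
\end{equation}

To implement $e^{-imsU}$, prepare the control qubit and apply $C_V$, which realizes $J$. Then apply $(R\otimes I)C_{V^{-2}}$ a total of $m$ times. Finally, apply $C_{V^{-1}}$, which disentangles the control. In the ideal protocol on $n$ copies, the controls have the distribution required by Lemma~\ref{lem:rare} before each of the $m+2$ controlled gates, whatever the input is, because $V$ is unitary. The errors of the $m+2$ approximations add up and tend to $0$. The cost is at most $(m+2)(h(p)+pc)$, and $h(p)\le h(s)\le s\log(e/s)$.
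\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sie}]
We keep the notation of Lemma~\ref{lem:rotation} and note that $c\ge2$. Let $0<s\le1/c$, and choose an integer $\ell\ge0$ such that $u=2^\ell s$ lies in $(\frac1{2c},\frac1c]$. Dividing \eqref{eq:doubling} by $s$ and iterating $\ell$ times gives
\begin{equation}
\frac{\gamma(s)}s-\frac{\gamma(u)}u\le\sum_{j=1}^\infty2^{-j}u\left(c+\log\frac e{u^2}+2j\right)=uc+u\left(\log\frac e{u^2}+4\right)\le4.8,
\end{equation}
where we used $uc\le1$ and $u\le\frac12$. Next, apply \eqref{eq:dressing} with $m=\lceil c\rceil\le\frac32c$ and the angle $u/m$:
\begin{equation}
\frac{\gamma(u)}u\le\left(1+\frac2c\right)\left(c+\log(3ec^2)\right)\le c+2\log c+10.1.
\end{equation}
Together these give $\gamma(s)\le s(c+2\log c+15)=s(2\log d+2\log\log d+17)$. Subadditivity extends the bound to all $s>0$, and replacing $U$ by $-U$ covers negative angles.

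Now let $H\neq0$ be arbitrary. In an eigenbasis of $H$, we can write $H/\norm H$ as a convex combination $\sum_a\lambda_aU_a$ of diagonal matrices with entries $\pm1$. These commute, so $e^{-itH}=\prod_ae^{-it\norm H\lambda_aU_a}$, and $\Gamma(e^{-itH})$ is at most \eqref{eq:sie}. The bound on the change of $E$ follows from \eqref{eq:protocol}, applied to the evolution and to its inverse.

For optimality, let $H$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and let each input be maximally entangled with a local ancilla. At time $t$, the squared Schmidt coefficients are $d^{-2}\sin^2t$, with multiplicity $d^2-1$, and $\cos^2t+d^{-2}\sin^2t$. The entropy of entanglement, which equals $E_{\mathrm{sq}}$ on pure states, is therefore $h(q)+q\log(d^2-1)$ with $q=(1-d^{-2})\sin^2t$. Its derivative at $t=\pi/4$ is $(1-d^{-2})\log(d^2+1)=2\log d-o(1)$.
\end{proof}

By taking maxima and minima over $\F{k}$, we see that \eqref{eq:sie} also bounds the change of $E_C(\rho)$ and of $\rate{\rho}{\GHZ}$. For distillable bipartite states, the latter is $E_D(\rho)$.

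\section{Superpositions of pure states}\label{sec:pure}

Theorem~\ref{thm:mixed} says nothing about pure states, each of which has its own support. In view of Proposition~\ref{prop:corner}, an argument for differentiability must use a property special to rank one. This property is the chain rule \eqref{eq:chain}, which will show that $E$ is close to a quadratic form.

The upper bound in the next proposition follows the argument of Linden, Popescu and Smolin for the entropy of entanglement \cite{lps}. The lower bound uses the breeding method for phase errors \cite{breeding,maneva}.

\begin{proposition}\label{prop:parallelogram}
Let $E\in\Fp{k}$, and let $\varphi,\psi\in\cH$ be vectors with squared norms $a$ and $b$, where $a+b>0$. Then
\begin{equation}\label{eq:parallelogram}
\left|\frac{E(\varphi+\psi)+E(\varphi-\psi)}2-E(\varphi)-E(\psi)\right|\le(a+b)\,h\!\left(\frac b{a+b}\right).
\end{equation}
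\end{proposition}
\begin{proof}
We may assume that $a,b>0$ and $a+b=1$. Write $A=\frac12(E(\varphi+\psi)+E(\varphi-\psi))$. Let the parties measure their qubits of $\varphi\otimes\ket{0\ldots0}+\psi\otimes\ket{1\ldots1}$ in the basis $\ket\pm$. They obtain $2^{-k/2}(\varphi\pm\psi)$, each sign occurring for $2^{k-1}$ outcomes. Monotonicity on average and the chain rule give $A\le E(\varphi)+E(\psi)+h(b)$.

For the lower bound, put $\Theta_0=\varphi\otimes\GHZ_+$ and $\Theta_1=\psi\otimes\GHZ_-$. The unit vector
\begin{equation}
\Theta=\Theta_0+\Theta_1=\frac{\varphi+\psi}{\sqrt2}\oplus\frac{\varphi-\psi}{\sqrt2}
\end{equation}
satisfies $E(\Theta)\le A+1$ by the chain rule. Its $n$th tensor power is the sum of the orthogonal vectors $\Theta_x=\Theta_{x_1}\otimes\cdots\otimes\Theta_{x_n}$. Their squared norms form the distribution of $n$ independent bits, each equal to $1$ with probability $b$.

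Flipping all $k$ qubits of the $i$th copy multiplies $\Theta_x$ by $(-1)^{x_i}$. Any parity of the bits of $x$ is thus given by an observable $P=P_1\otimes\cdots\otimes P_k$ with Hermitian unitary factors. Such an observable can be measured projectively with one GHZ state. Party $j$ applies $P_j$ controlled on its share of the GHZ state and measures that share in the basis $\ket\pm$, which results in an operator proportional to $I\pm P$.

Let $0<\delta<\min\{a,b\}$. By random linear hashing, there are $\lceil n(h(b)+\delta)\rceil$ parities from which $x$ can be decoded with probability tending to $1$. The parties measure these parities and decode a string $\hat x$. The expected squared overlap of their state with $\Theta_{\hat x}/\norm{\Theta_{\hat x}}$ equals the probability of correct decoding. Moreover, with probability tending to $1$, the vector $\Theta_{\hat x}$ contains at least $n(a-\delta)$ factors $\varphi$ and at least $n(b-\delta)$ factors $\psi$, in known positions. It also contains $n$ GHZ states with known signs. By \eqref{eq:protocol}, letting $\delta\to0$, we get
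\begin{equation}
E(\varphi)+E(\psi)+1\le E(\Theta)+h(b)\le A+1+h(b).\qedhere
\end{equation}
\end{proof}

The following theorem contains the second part of Theorem~\ref{thm:main}. The estimates in its second and third conditions involve neither the dimension nor the number of parties, and the last condition involves no estimate at all.

\begin{theorem}\label{thm:pure}
Suppose that $E$ is a normalized, fully additive function of pure $k$-partite states that is monotone on average. Then these conditions are equivalent:
\begin{enumerate}
\item\label{it:functional} $E\in\Fp{k}$;
\item\label{it:parallelogram} $E$ is continuous on each $\cH$ and satisfies \eqref{eq:parallelogram};
\item\label{it:taylor} $E$ is continuously differentiable on each $\cH$, and for $0<\norm\psi\le\norm\varphi=1$,
\begin{equation}\label{eq:taylor}
\big|E(\varphi+\psi)-E(\varphi)-2\re\braket{\Omega(\varphi)}{\psi}-E(\psi)\big|\le2\norm\psi^2\log\frac{11}{\norm\psi};
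\end{equation}
\item\label{it:leibniz} $E$ is differentiable on each $\cH$ and satisfies the Leibniz rule \eqref{eq:leibniz}.
\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode

\ref{it:functional}$\implies$\ref{it:parallelogram}:
This follows from Theorem~\ref{thm:vrana} and Proposition~\ref{prop:parallelogram}.

\ref{it:parallelogram}$\implies$\ref{it:taylor}:
We construct the derivative as a dyadic limit, as in the method of Hyers \cite{hyers}. Let $\psi_j=2^{-j}\psi$ and
\begin{equation}
B_j(\varphi,\psi)=2^j\big(E(\varphi+\psi_j)-E(\varphi)-E(\psi_j)\big).
\end{equation}
Since $E(2\psi_j)=4E(\psi_j)$, for $j\ge1$ we have
\begin{equation}
B_{j-1}-B_j=2^j\left(\frac{E(\varphi+2\psi_j)+E(\varphi)}2-E(\varphi+\psi_j)-E(\psi_j)\right).
\end{equation}
We apply \eqref{eq:parallelogram} to the vectors $\varphi+\psi_j$ and $\psi_j$. If $\norm\varphi\le1$ and $0<s=\norm\psi\le1$, their squared norms add up to at most $\frac52$. Hence
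\begin{equation}\label{eq:dyadic}
\sum_{j=1}^\infty|B_{j-1}-B_j|\le\sum_{j=1}^\infty2^{-j}s^2\left(\log\frac{5e}{2s^2}+2j\right)=s^2\log\frac{40e}{s^2}\le2s^2\log\frac{11}s.
\end{equation}
With another constant in place of $\frac52$, the termwise bound holds on any bounded set of pairs $(\varphi,\psi)$. Thus $B_j$ converges locally uniformly to a continuous function $B$.

As $2^jE(\psi_j)=2^{-j}E(\psi)\to0$, the difference quotients of $t\mapsto E(\varphi+t\psi)$ with step $2^{-j}$ converge locally uniformly to $B(\varphi+t\psi,\psi)$. Integrating them and using the continuity of $E$, we obtain
\begin{equation}
E(\varphi+T\psi)-E(\varphi)=\int_0^TB(\varphi+t\psi,\psi)\,dt.
\end{equation}
All directional derivatives therefore exist and are continuous. It follows that $E$ is continuously differentiable and that $B(\varphi,\psi)=2\re\braket{\Omega(\varphi)}\psi$. The left hand side of \eqref{eq:taylor} is $|B_0-B|$, which is bounded by \eqref{eq:dyadic}.

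\ref{it:taylor}$\implies$\ref{it:leibniz}:
Let $\varphi\in\cH$ and $\psi\in\cK$ be unit vectors. Differentiating $E(z\varphi)=|z|^2E(\varphi)$ in $z$ gives $\braket{\Omega(\varphi)}\varphi=E(\varphi)$. For arbitrary vectors, full additivity reads
\begin{equation}\label{eq:additive}
E(\alpha\otimes\beta)=E(\alpha)\norm\beta^2+\norm\alpha^2E(\beta).
\end{equation}
Differentiating in $\alpha$ and in $\beta$ shows that the two sides of \eqref{eq:leibniz} have the same inner product with every vector in $\cH\otimes\psi$ and in $\varphi\otimes\cK$. It remains to prove that
\begin{equation}
\kappa:=\re\braket{\Omega(\varphi\otimes\psi)}{u\otimes v}=0
\end{equation}
for all unit vectors $u\perp\varphi$ and $v\perp\psi$. The imaginary part then vanishes too, as we may replace $u$ by $iu$. We first bound $\kappa$ by an absolute constant, and then amplify it.

Adding and subtracting two instances of \eqref{eq:taylor}, and using $2\log11<7$, we find that unit vectors $\alpha,\beta$ satisfy
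\begin{align}
|E(\alpha+\beta)+E(\alpha-\beta)-2E(\alpha)-2E(\beta)|&\le14,\label{eq:even}\\
|E(\alpha+\beta)-E(\alpha-\beta)-4\re\braket{\Omega(\alpha)}\beta|&\le14.\label{eq:odd}
\end{align}
For $z\in\{1,i\}$ let $T(z)=\sum_\pm E\big((\varphi\pm zu)\otimes(\psi\pm zv)\big)$. In the following, $O(1)$ denotes terms bounded by absolute constants. By \eqref{eq:additive} and \eqref{eq:even},
\begin{equation}
T(z)=4\big(E(\varphi)+E(u)+E(\psi)+E(v)\big)+O(1).
\end{equation}
On the other hand, the two vectors in $T(z)$ are $(\varphi\otimes\psi+z^2u\otimes v)\pm z(u\otimes\psi+\varphi\otimes v)$, and both brackets have norm $\sqrt2$. After rescaling, \eqref{eq:even} gives
\begin{equation}
T(z)=2E(\varphi\otimes\psi+z^2u\otimes v)+2E(u\otimes\psi+\varphi\otimes v)+O(1).
\end{equation}
Comparing $z=1$ with $z=i$ shows that $E(\varphi\otimes\psi+u\otimes v)-E(\varphi\otimes\psi-u\otimes v)=O(1)$. By \eqref{eq:odd}, $|\kappa|\le C$ for an absolute constant $C$.

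Now replace $\varphi$ by $\varphi^{\otimes n}$ and $u$ by the unit vector $n^{-1/2}\sum_ju_j$, where $u_j=\varphi^{\otimes(j-1)}\otimes u\otimes\varphi^{\otimes(n-j)}$. By \eqref{eq:additive},
\begin{equation}
E(\varphi^{\otimes n}\otimes\psi+t\,u_j\otimes v)=E(\varphi\otimes\psi+t\,u\otimes v)+(1+t^2)(n-1)E(\varphi),
\end{equation}
so $\re\braket{\Omega(\varphi^{\otimes n}\otimes\psi)}{u_j\otimes v}=\kappa$ for every $j$. The bound just proved becomes $\sqrt n\,|\kappa|\le C$. Since $n$ is arbitrary, $\kappa=0$.

\ref{it:leibniz}$\implies$\ref{it:functional}:
By Theorem~\ref{thm:vrana}, it suffices to prove the chain rule. The idea of exchanging two terms of a product goes back to the characterization of the Shannon entropy by Acz\'el, Forte and Ng \cite{afn}. Fix unit vectors $\varphi\in\cH$ and $\psi\in\cK$, and put
\begin{equation}
\chi_p=\sqrt p\,\varphi\oplus\sqrt{1-p}\,\psi,\qquad\zeta_r=\sqrt r\ket{0\ldots0}+\sqrt{1-r}\ket{1\ldots1}.
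\end{equation}
The functions $f(p)=E(\chi_p)$ and $g(r)=E(\zeta_r)$ are continuous on $[0,1]$ and differentiable on $(0,1)$.

If a unit vector $\chi$ is written as a direct sum, we define the \emph{slope} of a nonzero summand $\chi'$ to be $\re\braket{\Omega(\chi)}{\chi'}/\norm{\chi'}^2$. By \eqref{eq:gradient}, $f'(p)$ is the slope of the first summand of $\chi_p$ minus that of the second, and likewise for $g'(r)$. By \eqref{eq:leibniz} and $\braket\chi{\chi'}=\norm{\chi'}^2$, slopes add under tensor products.

Let $p,q,r\in(0,1)$ satisfy $p(1-q)r=(1-p)q(1-r)$. Among the eight summands of $\chi_p\otimes\chi_q\otimes\zeta_r$, those proportional to $\varphi\otimes\psi\otimes\ket{0\ldots0}$ and to $\psi\otimes\varphi\otimes\ket{1\ldots1}$ then have the same coefficient. Let each party $j$ exchange its subspaces $\cH_j\otimes\cK_j\otimes\ket0$ and $\cK_j\otimes\cH_j\otimes\ket1$ by flipping the factors. This local unitary swaps the two summands and fixes the whole vector. Since $E$ is invariant under it, the two summands have equal slopes, that is,
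\begin{equation}\label{eq:slopes}
f'(q)-f'(p)=g'(r).
\end{equation}

The function $h'(p)=\log\frac{1-p}p$ is a bijection from $(0,1)$ to $\mathbb R$, and the condition on $p,q,r$ says that $h'(r)=h'(q)-h'(p)$. Write $f'=F\circ h'$ and $g'=G\circ h'$. Then \eqref{eq:slopes} becomes $F(y)-F(x)=G(y-x)$ for all real $x,y$. Thus $G$ is additive. It is measurable because $g'$ is a derivative, and therefore it is linear. Full additivity gives $g(0)=0$ and normalization gives $g(\frac12)=1$, so $g=h$ and $G(x)=x$. Consequently $f'-h'$ is constant. The values $f(1)=E(\varphi)$ and $f(0)=E(\psi)$ now give \eqref{eq:chain}.
\end{proof}

\begin{remark}
For $\varphi=\ket{0\ldots0}$ and $\psi=s\ket{1\ldots1}$, the left hand side of \eqref{eq:taylor} is $(1+s^2)h(s^2/(1+s^2))\ge2s^2\log(1/s)$. The leading term is therefore sharp for every $E\in\Fp{k}$, and no such $E$ is twice differentiable everywhere. The Leibniz rule cannot be omitted from \ref{it:leibniz}: the marginal R\'enyi entropies of order between $\frac12$ and $1$ are differentiable and satisfy the hypotheses of the theorem, but they violate the chain rule.
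\end{remark}

For a unit vector $\varphi$, define the \emph{variance} of $E$ by $V_E(\varphi)=\norm{\Omega(\varphi)-E(\varphi)\varphi}^2$. For the entropy of entanglement, this is the variance of the entanglement Hamiltonian. The first estimate below was known in that case, with a different constant \cite{hlw}.

\begin{corollary}\label{cor:lipschitz}
Let $E\in\Fp{k}$, and let $\varphi,\psi\in\cH$ be unit vectors at purified distance $\delta$. Then
\begin{equation}\label{eq:lipschitz}
|E(\varphi)-E(\psi)|\le(\log d+7)\arcsin\delta,
\end{equation}
and if $0<\delta^2\le\frac12$, then
\begin{equation}\label{eq:local}
|E(\varphi)-E(\psi)|\le2\delta\sqrt{V_E(\varphi)}+\delta^2\left(\log d+2\log\frac{11}\delta\right).
\end{equation}
The variance is fully additive and vanishes on stabilizer states.
\end{corollary}
\begin{proof}
For orthogonal unit vectors $\alpha,\beta$ we have $0\le E(\alpha\pm\beta)\le2\log d$, so \eqref{eq:odd} gives $|2\re\braket{\Omega(\alpha)}\beta|\le\log d+7$. Up to a phase, $\psi=\sqrt{1-\delta^2}\,\varphi+\delta u$ with a unit vector $u\perp\varphi$. Integrating along the curve $\cos t\,\varphi+\sin t\,u$ proves \eqref{eq:lipschitz}. For \eqref{eq:local}, apply \eqref{eq:taylor} to $\varphi$ and $\delta u/\sqrt{1-\delta^2}$, multiply by $1-\delta^2$, and use $|E(u)-E(\varphi)|\le\log d$.

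The vector $\Omega(\varphi)-E(\varphi)\varphi$ is orthogonal to $\varphi$, so additivity of $V_E$ follows from \eqref{eq:leibniz}. Every local unitary that fixes $\varphi$ also fixes $\Omega(\varphi)$. If $\varphi$ is a stabilizer state, this forces $\Omega(\varphi)$ to be a multiple of $\varphi$.
\end{proof}

In particular, the term linear in $\delta$ grows only like $\sqrt n$ at $\varphi^{\otimes n}$. Our last application builds an entanglement Hamiltonian for each $E$. For a state $\tau$ of the parties $2,\ldots,k$, let $\varphi_\tau$ be a purification in which party $1$ holds the purifying system.

\begin{corollary}\label{cor:subadditive}
Let $\cK'$ and $\cK''$ be composite systems of the parties $2,\ldots,k$, and let $\tau$ be a state on $\cK'\otimes\cK''$ with marginals $\tau'$ and $\tau''$. Then $E(\varphi_\tau)\le E(\varphi_{\tau'})+E(\varphi_{\tau''})$ for all $E\in\Fp{k}$. Equivalently,
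\begin{equation}
\rate{\varphi_{\tau'}\otimes\varphi_{\tau''}}{\varphi_\tau}\ge1.
\end{equation}
\end{corollary}
\begin{proof}
Put $S_E(\sigma)=E(\varphi_\sigma)$, extended homogeneously to positive operators. Party $1$ can produce any ensemble with average $\sigma$ by a measurement that leaves the global state pure, so $S_E$ is concave. We may take $\varphi_\sigma=(I\otimes\sqrt\sigma)\sum_i\ket i\ket i$, which shows that $S_E$ is continuous, and differentiable at every positive definite $\sigma$. Write its derivative there as $X\mapsto\Tr K_\sigma X$. By concavity and homogeneity, $S_E(\omega)\le\Tr K_\sigma\omega$ for all states $\omega$, with equality at $\omega=\sigma$.

Differentiating the identity $E(\varphi)=S_E(\Tr_1\ketbra\varphi\varphi)$ gives $\Omega(\varphi_\sigma)=(I\otimes K_\sigma)\varphi_\sigma$. This vector determines $K_\sigma$, because $\sigma$ is invertible. For $\tau$ of full rank, the Leibniz rule therefore implies $K_{\tau'\otimes\tau''}=K_{\tau'}\otimes I+I\otimes K_{\tau''}$, and
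\begin{equation}
S_E(\tau)\le\Tr K_{\tau'\otimes\tau''}\tau=\Tr K_{\tau'}\tau'+\Tr K_{\tau''}\tau''=S_E(\tau')+S_E(\tau'').
\end{equation}
The general case follows by continuity, and the statement about the rate follows from Theorem~\ref{thm:vrana}.
\end{proof}

For $k=2$ this is the subadditivity of the von Neumann entropy. For $k\ge3$, each of the two systems may itself be spread over several laboratories. The corollary says that arbitrary correlations between them can then still be created with only sublinear quantum communication.

\section{Concluding remarks}

The axioms that single out the measures relevant for asymptotic rates also give these measures a first derivative, on pure states and within each fixed support. On pure states, the behaviour of this derivative under tensor products characterizes them. We close with some questions that our results do not settle.
\begin{itemize}
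\item For bipartite pure states, the variance of the entanglement Hamiltonian governs the corrections of order $\sqrt n$ to the conversion rates. Do the variances $V_E$ of the measures that attain the infimum in \eqref{eq:duality} play the same role for more parties? Estimate \eqref{eq:local} is not sufficient for this, since its second term is of order $n$ at fixed error.
\item For mixed states, the uniqueness in Theorem~\ref{thm:mixed} shows that the rule $W_{\rho\otimes\sigma}=W_\rho\otimes I+I\otimes W_\sigma$ holds for all $\rho,\sigma$ exactly when $E$ is strongly superadditive, as the squashed entanglement is \cite{squashed}. We have not treated that property here. Related inequalities for the entanglement cost were recently obtained in \cite{correlations,replica}.
\item The corner in Proposition~\ref{prop:corner} occurs at a state that is known for the locking of entanglement. Which elements of $\F{k}$ are differentiable on the states of every fixed rank, and is this related to not being lockable?
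\item We do not know whether the term $2\log\log d$ in \eqref{eq:sie} is necessary. In our proof it is the price of distributing the control strings in \eqref{eq:dressing}.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{afn} J. Acz\'el, B. Forte and C. T. Ng, Why the Shannon and Hartley entropies are `natural', Adv. Appl. Probab. 6, 131 (1974).

\bibitem{audenaert} K. M. R. Audenaert, Quantum skew divergence, J. Math. Phys. 55, 112202 (2014).

\bibitem{belovs} A. Belovs and D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003.

\bibitem{breeding} C. H. Bennett, G. Brassard, S. Popescu, B. Schumacher, J. A. Smolin and W. K. Wootters, Purification of noisy entanglement and faithful teleportation via noisy channels, Phys. Rev. Lett. 76, 722 (1996).

\bibitem{bprst} C. H. Bennett, S. Popescu, D. Rohrlich, J. A. Smolin and A. V. Thapliyal, Exact and asymptotic measures of multipartite pure-state entanglement, Phys. Rev. A 63, 012307 (2000).

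\bibitem{bravyi} S. Bravyi, Upper bounds on entangling rates of bipartite Hamiltonians, Phys. Rev. A 76, 052319 (2007).

\bibitem{bugar} D. Bug\'ar, Asymptotic equipartition property of subadditive multipartite entanglement measures on pure states, arXiv:2509.22152.

\bibitem{squashed} M. Christandl and A. Winter, ``Squashed entanglement'': an additive entanglement measure, J. Math. Phys. 45, 829 (2004).

\bibitem{flower} M. Christandl and A. Winter, Uncertainty, monogamy, and locking of quantum correlations, IEEE Trans. Inf. Theory 51, 3159 (2005).

\bibitem{cdkl} J. I. Cirac, W. D\"ur, B. Kraus and M. Lewenstein, Entangling operations and their implementation using a small amount of entanglement, Phys. Rev. Lett. 86, 544 (2001).

\bibitem{cleve} R. Cleve, D. Gottesman, M. Mosca, R. D. Somma and D. Yonge-Mallo, Efficient discrete-time simulations of continuous-time quantum query algorithms, Proc. STOC 2009, arXiv:0811.4428.

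\bibitem{coladangelo} A. Coladangelo and D. Leung, Additive entanglement measures cannot be more than asymptotically continuous, arXiv:1910.11354.

\bibitem{devetak} I. Devetak and A. Winter, Distillation of secret key and entanglement from quantum states, Proc. R. Soc. A 461, 207 (2005).

\bibitem{eisert} J. Eisert, K. Jacobs, P. Papadopoulos and M. B. Plenio, Optimal local implementation of nonlocal quantum gates, Phys. Rev. A 62, 052317 (2000).

\bibitem{hlw} P. Hayden, D. W. Leung and A. Winter, Aspects of generic entanglement, Commun. Math. Phys. 265, 95 (2006).

\bibitem{hyers} D. H. Hyers, On the stability of the linear functional equation, Proc. Natl. Acad. Sci. USA 27, 222 (1941).

\bibitem{lps} N. Linden, S. Popescu and J. A. Smolin, Entanglement of superpositions, Phys. Rev. Lett. 97, 100502 (2006).

\bibitem{low} G. H. Low and I. L. Chuang, Hamiltonian simulation by qubitization, Quantum 3, 163 (2019).

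\bibitem{maneva} E. N. Maneva and J. A. Smolin, Improved two-party and multi-party purification protocols, Contemp. Math. 305, 203 (2002).

\bibitem{oreshkov} O. Oreshkov and T. A. Brun, Infinitesimal local operations and differential conditions for entanglement monotones, arXiv:quant-ph/0506181.

\bibitem{pomeransky} A. A. Pomeransky, Strong superadditivity of the entanglement of formation follows from its additivity, Phys. Rev. A 68, 032317 (2003).

\bibitem{rockafellar} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press (1970).

\bibitem{shor} P. W. Shor, Equivalence of additivity questions in quantum information theory, Commun. Math. Phys. 246, 453 (2004).

\bibitem{vanacoleyen} K. Van Acoleyen, M. Mari\"en and F. Verstraete, Entanglement rates and area laws, Phys. Rev. Lett. 111, 170501 (2013).

\bibitem{vdc} G. Vidal, W. D\"ur and J. I. Cirac, Entanglement cost of bipartite mixed states, Phys. Rev. Lett. 89, 027901 (2002).

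\bibitem{vollbrecht} K. G. H. Vollbrecht and F. Verstraete, Interpolation of recurrence and hashing entanglement distillation protocols, Phys. Rev. A 71, 062325 (2005).

\bibitem{vrana} P. Vrana, Asymptotic continuity of additive entanglement measures, arXiv:2107.08537.

\bibitem{mregs1} No finite reversible entanglement-generating set for three-qubit pure states, arXiv:2612.22293.

\bibitem{mregs2} Pure three-qubit entanglement already needs infinitely many currencies, arXiv:2612.23769.

\bibitem{correlations} Correlations do not decrease entanglement cost, arXiv:2612.27106.

\bibitem{replica} Replica entanglement equals entanglement cost, arXiv:2612.25104.

\end{thebibliography}

\end{document}
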